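\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\TC}{\mathsf{TC}^0}

\title{P-Completeness and Exact Lower Bounds for the Response Time Analysis of Harmonic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider preemptive fixed-priority tasks with harmonic periods and constrained deadlines on one processor. For $n$ jitter-free tasks, the algorithm of Nguyen, Grass and Jansen finds a \emph{worst-case response time} with $n-1$ ceilings, each of which needs the result of the one before. We ask whether this chain can be parallelized or shortened. We prove that computing the response time is $\PP$-complete, even without jitter, with rate-monotonic priorities, with periods that are powers of two, and at arbitrarily small utilization. Comparing the response time with a given deadline, however, can be done efficiently in parallel. This test is in $\TC$ if the release jitters meet the constraints of Nguyen et al. For arbitrary jitters it is logspace-equivalent to the longest path problem in weighted acyclic graphs. It becomes $\PP$-complete if one jitter is inherited from a response time on a second processor. Finally, we consider algorithms that use exact arithmetic, ceilings and comparisons, and whose number of operations is bounded in terms of $n$. They need $n-1$ ceilings or order comparisons for one response time and $n(n-1)/2$ for all of them. For jitter-free tasks in rate-monotonic order, the algorithm of Nguyen et al.\ attains both bounds exactly.
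\end{abstract}

\section{Introduction}
A hard real-time system is commonly described by a finite set of recurring tasks whose jobs must finish before their deadlines. Under fixed-priority scheduling this requirement is verified by response time analysis (RTA) \cite{JP,Aud}. One computes the \emph{worst-case response time} of each task as a least fixed point and compares it with the deadline. The value is also needed for its own sake. If a task triggers a successor on another processor, its response time becomes the release jitter of that successor \cite{TC94}.

RTA is tractable when the periods are harmonic, that is, when of any two periods one divides the other. For this case Nguyen, Grass and Jansen \cite{NGJ} replaced the fixed point iteration by a sequence of $n-1$ corrections, one for each task of higher priority. A correction costs one ceiling and a few arithmetic operations. The method applies to jitter-free systems and to systems whose jitters satisfy certain constraints.

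Every correction starts from the outcome of the previous one, and the whole sequence is run anew for every task. It is natural to ask whether these two features belong to the algorithm or to the problem. A harmonic schedule is so regular that one might hope for a formula whose terms can be evaluated independently, or for a way to share the ceilings among the tasks. We show that neither is possible for the response time, the first under the assumption $\NC\ne\PP$. For the schedulability test such a formula does exist, under the same constraints on the jitter.

\subsection{Related work}
For general periods, computing a response time is NP-hard \cite{ER}, and so is deciding schedulability \cite{EY}. Bonifaci et al.\ \cite{BMMW} gave a polynomial algorithm for jitter-free harmonic tasks with arbitrary priorities. The algorithm of \cite{NGJ} needs $O(n)$ operations after sorting. Its constraints on the jitter were first checked by a heuristic, which Deppert, Jansen and Klein \cite{DJK} replaced by an exact linear-time test. Deppert and Jansen \cite{DJ} handle arbitrary jitter with $O(n^2\log T_{\max})$ operations. They use a binary search in which every comparison is a mixing set problem with divisible capacities \cite{CZ}. All these algorithms are sequential. We know of no published study of the parallel complexity of harmonic RTA, or of the least number of ceilings it requires.

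Manabe and Aoyagi \cite{MA} and Bini and Buttazzo \cite{BB} decide schedulability without computing response times, by a recursion with two branches per task. For jitter-free harmonic tasks in rate-monotonic order it yields at most $n$ test points per task, so this special case of our parallel test is implicit in their work. Our recursion \eqref{eq:M} has the same two branches.

In other areas of scheduling, list scheduling is known to be $\PP$-complete \cite{HM}. The result closest to ours is that of Karloff and Ruzzo \cite{KR}, who proved that evaluating a sequence of integer remainders is $\PP$-complete. Greedy change-making is $\PP$-complete as well \cite{GHI}. We take from \cite{KR} the idea of simulating gates by divisions, and we show that a suitable sequence of divisors occurs as the idle times of a lightly loaded harmonic task set.

Lower bounds for programs with rounding need special care, because rounding can speed up unit-cost arithmetic considerably. For instance, it allows integer matrices to be multiplied with $O(n^2)$ operations \cite{LZ}. Our counting argument combines two known ideas. Mansour, Schieber and Tiwari \cite{MST} choose inputs so large and so divisible that rounding becomes an algebraic operation. Rabin's theorem \cite{Rab,MPR} says that $m$ polynomial sign tests are needed to verify that $m$ real numbers are positive.

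\subsection{This research}
Our first aim is to determine the parallel complexity of harmonic RTA with constrained deadlines. Table~\ref{tab:results} summarizes the outcome. The hardness of the response time holds for jitter-free rate-monotonic systems whose periods are powers of two and whose utilization is below any fixed positive constant. Unless $\NC=\PP$, no algorithm with polynomially many processors computes it in polylogarithmic time. Any proposed value for such a system can nevertheless be verified by threshold circuits of constant depth.

\begin{table}[htbp]
\caption{Harmonic tasks with constrained deadlines}\label{tab:results}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
problem & complexity & \\ \hline
response time, with or without jitter & $\PP$-complete & Theorem~\ref{thm:main}\\
deadline test, jitter constrained as in \cite{NGJ} & in $\TC$ & Theorem~\ref{thm:tc}\\
deadline test, arbitrary jitter & $\NL$-hard, in $\NC^2$ & Theorem~\ref{thm:path}\\
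deadline test, one inherited jitter & $\PP$-complete & Theorem~\ref{thm:inherit}\\ \hline
\end{tabular}
\end{center}
\end{table}

Our second aim is to count ceilings. Theorem~\ref{thm:count} shows that, for jitter-free harmonic tasks in rate-monotonic order, exactly $n-1$ ceilings or order comparisons are needed for one response time and exactly $n(n-1)/2$ for all of them. This needs no complexity assumption. It concerns arithmetic algorithms whose number of operations is bounded in terms of $n$, and the hard instances may contain very large numbers.

\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:prelim} derives two recursions and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:jitter} treats the deadline test for constrained, arbitrary and inherited jitter. Section~\ref{sec:count} contains the bounds on the number of ceilings.

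\section{System model and background}\label{sec:model}
Sporadic tasks $\tau_1,\dots,\tau_n$, listed by decreasing priority, are scheduled preemptively on one processor. Task $\tau_i$ has
\begin{itemize}
\item a \emph{period} $T_i$,
\item a worst-case \emph{execution time} $C_i$,
\item a \emph{relative deadline} $D_i$ with $1\le C_i\le D_i\le T_i$, and
\item a \emph{release jitter} $J_i$ with $0\le J_i<T_i$.
\end{itemize}
All parameters are integers written in binary, and the periods are harmonic. The \emph{utilizations} $U_i=C_i/T_i$ add up to at most $1$. Priorities are \emph{rate-monotonic} if $T_1\le\dots\le T_n$.

As in \cite{Aud,NGJ}, the \emph{worst-case response time} $R_n$ is the least positive solution of
\begin{equation}\label{eq:R}
t=C_n+\sum_{i<n}C_i\ceil{\frac{t+J_i}{T_i}}.
\end{equation}
Since the right side is integral and non-decreasing, $R_n$ is also the least positive integer $t$ at which the right side is at most $t$. The \emph{deadline test} for $\tau_n$ asks whether $R_n\le D_n-J_n$. The task set is \emph{schedulable} if every task passes its test.

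Eq.~\eqref{eq:R} does not depend on the order of the first $p=n-1$ tasks. When analyzing $\tau_n$ we therefore renumber them so that $T_1\mid T_2\mid\dots\mid T_p$. This is the reverse of the order used in \cite{NGJ}. The order among tasks of equal period may be prescribed in the input.

We use the standard uniform classes
\[
\TC\subseteq\mathsf L\subseteq\NL\subseteq\NC^2\subseteq\NC\subseteq\PP ,
\]
see \cite{GHR}. The class $\NC$ corresponds to polylogarithmic time on polynomially many processors, and $\TC$ to threshold circuits of polynomial size and constant depth. Hardness and equivalence refer to many-one reductions in logarithmic space. We rely on three known facts.
\begin{enumerate}
\item Sorting, sums and products of lists of integers, and division with remainder are in $\TC$ \cite{HAB}.
\item Evaluating a topologically ordered circuit of NOR gates with at most two inputs each is $\PP$-complete \cite{GHR}. A NOR gate without inputs has value $1$, so no other constants are needed.
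\item An instance of \textsc{Longest Path} consists of a graph on vertices $0,\dots,N$ whose edges $(u,v)$ satisfy $u<v$, integer edge weights, and an integer $K$, all in binary. It asks for a path from $0$ to $N$ of weight at least $K$. The problem contains reachability, so it is $\NL$-hard. It is in $\NC^2$ by repeated squaring of the weight matrix over $(\max,+)$.
\end{enumerate}

\section{Preliminary results}\label{sec:prelim}
Put $T_0=S_0=1$, and for $1\le j\le p$ let
\begin{equation}\label{eq:S}
S_j=T_j(1-U_1-\dots-U_j)=\frac{T_j}{T_{j-1}}S_{j-1}-C_j .
\end{equation}
This positive integer is the idle time that the first $j$ tasks leave per period $T_j$. For integers $t$ and $c$ we define
\begin{gather*}
f_j(t)=t-\sum_{i\le j}C_i\ceil{\frac{t+J_i}{T_i}},\\
M_j(t)=\max_{t'\le t}f_j(t'),\qquad G_j(c)=\min\{t' : f_j(t')\ge c\},
\end{gather*}
where $t'$ ranges over all integers. We have $f_j(t+T_j)=f_j(t)+S_j$. Hence the maximum and the minimum exist, and
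\begin{equation}\label{eq:per}
M_j(t+T_j)=M_j(t)+S_j,\qquad G_j(c+S_j)=G_j(c)+T_j .
\end{equation}
The two functions determine each other, because $M_j(t)\ge c$ is equivalent to $G_j(c)\le t$. Both $M_0$ and $G_0$ are the identity. Since $f_p(t)\le0$ for $t\le0$,
\begin{equation}\label{eq:test}
R_n=G_p(C_n),\qquad\text{and}\qquad R_n\le t\iff M_p(t)\ge C_n .
\end{equation}

The following lemma holds for arbitrary integers $J_1,\dots,J_p$.

\begin{lem}\label{lem:rec}
Let $b_j=M_{j-1}(-J_j)$ and $x_j=\ceil{(t+J_j)/T_j}$. Then
\begin{align}
M_j(t)&=\max\{M_{j-1}(t)-C_jx_j,\ b_j+(x_j-1)S_j\},\label{eq:M}\\
G_j(c)&=G_{j-1}\Bigl(c+C_j\ceil{\frac{c-b_j}{S_j}}\Bigr).\label{eq:G}
\end{align}
\end{lem}
\begin{proof}
The value $f_j(t')$ is the maximum of $f_{j-1}(t')-kC_j$ over the integers $k$ with $t'\le kT_j-J_j$. By \eqref{eq:S} and \eqref{eq:per},
\begin{equation*}
M_{j-1}(kT_j-J_j)-kC_j=b_j+kS_j. \tag{*}
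\end{equation*}
Thus $M_j(t)$ is the maximum over $k$ of $M_{j-1}(\min\{t,kT_j-J_j\})-kC_j$. Among the values $k\ge x_j$ the best is $x_j$. Among the values $k<x_j$ the best is $x_j-1$, by (*). This gives \eqref{eq:M}.

For fixed $k$, (*) shows that some $t'\le kT_j-J_j$ satisfies $f_{j-1}(t')\ge c+kC_j$ if and only if $b_j+kS_j\ge c$. The least such $t'$ is then $G_{j-1}(c+kC_j)$, which is non-decreasing in $k$. Taking the least feasible $k$ gives \eqref{eq:G}.
\end{proof}

The \emph{greedy digits} $d_p,\dots,d_0$ of an integer $y$ are the quotients obtained by dividing $y$ by $S_p$, the non-negative remainder by $S_{p-1}$, and so on down to $S_0=1$. Thus $y=\sum_jd_jS_j$. The next lemma is the iteration of \cite[Theorem 1]{NGJ} rewritten with integers. A response time is obtained by expanding a number in the idle times and evaluating the digits at the periods.

\begin{lem}\label{lem:greedy}
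Let $J_1=\dots=J_p=0$, and let $C_n=hS_p-y$ for integers $h$ and $y$. If $d_p,\dots,d_0$ are the greedy digits of $y$, then
\[
R_n=hT_p-\sum_{j=0}^pd_jT_j .
\]
\end{lem}
\begin{proof}
Without jitter every $b_j$ is $0$. Let $y'=dS_j+y''$ with $0\le y''<S_j$. By \eqref{eq:G}, \eqref{eq:S} and \eqref{eq:per},
\[
G_j(-y')=G_{j-1}\bigl(-y''-d(S_j+C_j)\bigr)=G_{j-1}(-y'')-dT_j .
\]
Apply this for $j=p,\dots,1$ to $R_n=hT_p+G_p(-y)$.
\end{proof}

Although the periods divide one another, the idle times in general do not. This is the source of our main result.

\begin{Thm}\label{thm:main}
Deciding whether the worst-case response time $R_n$ in a harmonic task set is odd is $\PP$-complete. For every fixed $\varepsilon>0$, it remains so for schedulable task sets without jitter in which the priorities are rate-monotonic, the deadlines equal the periods, the periods are powers of two, and the total utilization is at most $\varepsilon$.
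\end{Thm}

Membership in $\PP$ is known \cite{NGJ,DJ}. It also follows from Lemma~\ref{lem:rec}, by computing $b_1,\dots,b_p$ from \eqref{eq:M} and then $R_n$ from \eqref{eq:G}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
We are given a NOR circuit. The proof has three steps:
\begin{enumerate}
\item We encode the wiring of the circuit in the idle times of a task set (Lemma~\ref{lem:valid}).
\item We show that the greedy digits evaluate the gates one by one (Lemma~\ref{lem:sim}).
\item We read the output from the last bit of $R_n$.
\end{enumerate}

Delete the gates that come after the output gate. Number the others $2,\dots,m$ in reverse topological order, so that gate $2$ is the output. Let $I_j\subseteq\{j+1,\dots,m\}$ be the set of inputs of gate $j$, and let $\beta_j\in\{0,1\}$ be its value. We add the set $I_1=\{2\}$, which serves to read the output.

We may assume $\varepsilon<1$. Let $r$ be the least power of two with $r\ge\max\{8,4m/\varepsilon\}$, and put $s=r-1$. The task set has $n=2m$ tasks with $T_i=D_i=r^i$ and $J_i=0$. For $1\le j\le m$ we prescribe the idle times
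\begin{equation}\label{eq:coins}
S_{2j-2}=s^{2j-2},\qquad S_{2j-1}=s^{2j-1}+A_j,\qquad\text{where } A_j=\sum_{l:\,j\in I_l}s^{2l-2}.
\end{equation}
In accordance with \eqref{eq:S} we set $C_i=rS_{i-1}-S_i$ for $i\le p$. The last execution time depends on a vector $z\in\{s-1,s,s+1\}^m$:
\[
C_n=2S_p-y,\qquad y=\sum_{j=1}^mz_js^{2j-2}.
\]
We call this task set $\Gamma(z)$. We shall repeatedly use
\begin{equation}\label{eq:geo}
\sum_{l=1}^{j-1}(s+1)s^{2l-2}=\frac{s^{2j-2}-1}{s-1}<s^{2j-2}.
\end{equation}

\begin{lem}\label{lem:valid}
In $\Gamma(z)$ all execution times are positive, the total utilization is at most $\varepsilon$, and every task meets its deadline.
\end{lem}
\begin{proof}
Only indexes $l<j$ occur in $A_j$, so $0\le A_j<s^{2j-2}$ by \eqref{eq:geo}. For the first $p$ tasks we get
\[
C_{2j-1}=s^{2j-2}-A_j,\qquad C_{2j}=S_{2j-1}+sA_j .
\]
Eq.~\eqref{eq:geo} with $j=m+1$ gives $0<y<s^{2m}/(s-1)\le2S_p$. Hence $0<C_i\le2S_{i-1}$ for every $i\le n$. By \eqref{eq:S} we have $S_{i-1}\le r^{i-1}$, so $U_i\le2/r$, and the total utilization is at most $4m/r\le\varepsilon$. Finally $f_{i-1}(T_i)=rS_{i-1}\ge C_i$, so $R_i\le T_i$.
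\end{proof}

\begin{lem}\label{lem:sim}
For $j=m,\dots,1$ define
\[
e_j=z_j-\sum_{k\in I_j}v_k,\qquad v_j=\begin{cases}1&\text{if }e_j\ge s,\\0&\text{otherwise.}\end{cases}
\]
Then the response time of $\tau_n$ in $\Gamma(z)$ is
\begin{equation}\label{eq:sim}
R_n=2r^p-\sum_{j=1}^m(e_j+v_j)\,r^{2j-2}.
\end{equation}
\end{lem}
\begin{proof}
We compute the greedy digits of $y$. We claim that, just before the division by $S_{2j-1}$, the remainder is
\[
y_j=\sum_{l\le j}\Bigl(z_l-\sum_{k\in I_l,\ k>j}v_k\Bigr)s^{2l-2}.
\]
This holds for $j=m$. Assume it for $j$, and write $y_j=e_js^{2j-2}+B$, where $B$ collects the terms with $l<j$. All coefficients lie between $s-3\ge1$ and $s+1$. Therefore $A_j\le B<s^{2j-2}$ by \eqref{eq:geo}. Now
\[
y_j=v_jS_{2j-1}+(e_j-sv_j)S_{2j-2}+(B-v_jA_j),
\]
where $0\le e_j-sv_j\le s-1$ and $0\le B-v_jA_j<S_{2j-2}$. The last two summands add up to less than $s^{2j-1}\le S_{2j-1}$. The next two digits are thus
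\[
d_{2j-1}=v_j,\qquad d_{2j-2}=e_j-sv_j,
\]
and the new remainder is $B-v_jA_j=y_{j-1}$. This proves the claim.

Since $r=s+1$, we have $d_{2j-1}T_{2j-1}+d_{2j-2}T_{2j-2}=(e_j+v_j)r^{2j-2}$. Lemma~\ref{lem:greedy} with $h=2$ gives \eqref{eq:sim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $z_1=s-1$ and $z_j=s$ for $j\ge2$. For $j\ge2$ we then have $v_j=1$ exactly when $v_k=0$ for all $k\in I_j$. By induction $v_j=\beta_j$. For $j=1$ we obtain $e_1=s-1-\beta_2$ and $v_1=0$. Both $r$ and $s-1$ are even, so \eqref{eq:sim} yields $R_n\equiv\beta_2\pmod2$.

All parameters of $\Gamma(z)$ are given by explicit sums of products and have $O(m\log m)$ bits. They can therefore be computed in logarithmic space. The remaining properties follow from the construction and Lemma~\ref{lem:valid}.
\end{proof}

\noindent\textbf{Example.} Let gate $3$ have no inputs and let gate $2$ read gate $3$, so that the output is $0$. With $r=8$ we get the task set of Table~\ref{tab:ex}. Here $y=17156=S_5+6S_2+6S_0$. Hence
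\[
R_6=2\cdot32768-(32768+6\cdot64+6)=32378,
\]
which is even.

\begin{table}[htbp]
\caption{The task set for a circuit with two gates}\label{tab:ex}
\begin{center}
\begin{tabular}{|c|r|r|r|r|r|r|}
\hline
$i$&1&2&3&4&5&6\\ \hline
$T_i$&8&64&512&4096&32768&262144\\
$C_i$&1&7&48&351&2352&16556\\
$S_i$&7&49&344&2401&16856&--\\ \hline
\end{tabular}
\end{center}
\end{table}

The reduction turns $g$ gates into only $2g+2$ tasks, so it also bears on moderate speed-ups. If polynomially many processors could compute $R_n$ in time $O(n^{\alpha})$ for some $0<\alpha<1$, they could evaluate every NOR circuit with $g$ gates in time $O(g^{\alpha})$.

\section{Systems with jitter}\label{sec:jitter}
We now turn to the deadline test. By \eqref{eq:test} it requires $M_p$ but not $G_p$. The ceiling in \eqref{eq:M} does not depend on any earlier result, so this recursion can be unrolled. With $b_0=0$ and $x_i=\ceil{(t+J_i)/T_i}$ we get, for $1\le k\le n$,
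\begin{equation}\label{eq:unroll}
M_{k-1}(t)=\max_{0\le j<k}\bigl(b_j+\ell_{jk}(t)\bigr),
\end{equation}
where
\[
\ell_{0k}(t)=t-\sum_{i<k}C_ix_i,\qquad \ell_{jk}(t)=(x_j-1)S_j-\sum_{j<i<k}C_ix_i\quad(j\ge1).
\]
Every $\ell_{jk}(t)$ can be computed in $\TC$. The cost of the test therefore lies in the numbers $b_j$.

\subsection{Constrained release jitter}
Let $w_j=C_1+\dots+C_{j-1}$. We call the jitters \emph{constrained} if there are integers $J^*,m_1,\dots,m_p$ with
\begin{equation}\label{eq:con}
J^*-w_j\le J_j+m_jT_j\le J^*\qquad(1\le j\le p).
\end{equation}
These are the conditions on the virtual jitters in \cite[Section 5.4]{NGJ}. They hold in particular when all jitters are equal.

\begin{Thm}\label{thm:tc}
For harmonic tasks with constrained jitters, the deadline test is in $\TC$.
\end{Thm}
\begin{proof}
The proof has three steps. The first uses an inequality from \cite[Lemma 15]{DJK}, and the second is the exclusion interval argument of \cite{NGJ}.

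1. We compute $J^*$ and the $m_j$. Call an index a \emph{leader} if it is the first one with its period. Adding a multiple of $T_p$ to $J^*$ and to all $m_jT_j$ preserves \eqref{eq:con}. We may thus assume $m_i=0$ for the last leader $i$. For consecutive leaders $i<i'$, \eqref{eq:con} gives
\[
J_{i'}-J_i-w_i\le m_iT_i-m_{i'}T_{i'}\le J_{i'}-J_i+w_{i'} .
\]
Since $T_j\le T_i/2$ for $j<i$, the length of this range is
\[
w_i+w_{i'}=2\sum_{j<i}C_j+\sum_{i\le j<i'}C_j\le T_i\sum_{j<i'}U_j<T_i .
\]
The middle term is a multiple of $T_i$, so it equals $T_i\ceil{(J_{i'}-J_i-w_i)/T_i}$. The sum of these terms over all consecutive leaders is $m_1T_1$. As $w_1=0$ and $w_j<T_j$, we obtain $J^*=J_1+m_1T_1$ and $m_j=\floor{(J^*-J_j)/T_j}$.

2. Let one prime refer to the system with jitters $J_j'=J_j+m_jT_j$, and two primes to the system in which every jitter is $J^*$. We show $b'_j=-J^*$ for $1\le j\le p$.

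For $t\le-J^*$, dropping the ceilings gives $f''_{j-1}(t)\le-J^*$, with equality at $t=-J^*$. For $-J^*<t\le w_j-J^*$ we have $f''_{j-1}(t)\le t-w_j\le-J^*$. So $M''_{j-1}$ equals $-J^*$ on the interval $[-J^*,w_j-J^*]$, which contains $-J'_j$. If $M'_{j-1}=M''_{j-1}$, it follows that $b'_j=b''_j=-J^*$. Then $G'_j=G''_j$ by \eqref{eq:G}, and hence $M'_j=M''_j$. The claim follows by induction.

3. With all $b'_j$ known, \eqref{eq:unroll} gives $M'_p(t)$ as the maximum of $n$ explicit terms. Moreover $M_p(t)=M'_p(t)+\sum_jm_jC_j$. We compare this value at $t=D_n-J_n$ with $C_n$.

Altogether we have used a constant number of layers of sorting, sums, products, divisions and comparisons.
\end{proof}

\subsection{Arbitrary release jitter}
Without the constraints \eqref{eq:con}, the numbers $b_j$ depend on each other in the same way as distances in a graph.

\begin{Thm}\label{thm:path}
The deadline test for harmonic tasks with arbitrary jitters is equivalent to \textsc{Longest Path}. Schedulability of harmonic task sets with constrained deadlines and jitter is in $\NC^2$ and is $\NL$-hard. For every fixed $\varepsilon>0$, hardness holds for rate-monotonic priorities, periods that are powers of two, total utilization at most $\varepsilon$, and $J_i\le\varepsilon T_i$ for all $i$.
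\end{Thm}

Thus Theorem~\ref{thm:tc} does not extend even to small jitters, unless $\mathsf L=\NL$. The main part of the proof is the construction of a task set from a graph.

Take an instance of \textsc{Longest Path} with $m\ge1$ edges. Sort the edges $(u_j,v_j)$ by $v_j$, and let $\lambda_j$ be their weights. Put
\[
\Lambda=1+|K|+\sum_j|\lambda_j|,\qquad\delta_j=\lambda_j+\Lambda(v_j-u_j)>0,\qquad K'=\Lambda N+K>0 .
\]
Let $V_j$ be the largest total $\delta$-weight of a subset of the first $j$ edges whose open intervals $(u_i,v_i)$ are pairwise disjoint. Let $a(j)<j$ be the number of edges $i$ with $v_i\le u_j$. Then
\begin{equation}\label{eq:V}
V_0=0,\qquad V_j=\max\{V_{j-1},\,V_{a(j)}+\delta_j\}.
\end{equation}
Disjoint intervals have total length $N$ exactly when they form a path from $0$ to $N$. In all other cases their $\delta$-weight is at most $\Lambda(N-1)+\sum_j|\lambda_j|<K'$. So the answer is yes if and only if $V_m\ge K'$.

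Assume $\varepsilon<1$, and let $r$ be the least power of two with
\[
r\ge\max\{16,\ 7(m+1)/\varepsilon,\ K',\ \delta_1+\dots+\delta_m\}.
\]
For $j\ge0$ define
\[
H_j=r^{j+1},\qquad Q_j=r(r-4)^j,\qquad\eta_j=-2\sum_{i=0}^{j-1}H_i,\qquad\gamma_j=2\sum_{i=0}^{j-1}Q_i .
\]
Note that $-H_j<\eta_j\le0$ and $0\le\gamma_j<Q_j$. For each edge $j$ we create two tasks with period and deadline $H_j$ and with
\begin{align*}
C_{2j-1}&=\gamma_j-\gamma_{a(j)}-\delta_j,&J_{2j-1}&=7H_{j-1},\\
C_{2j}&=4Q_{j-1}-C_{2j-1},&J_{2j}&=4H_{j-1}-\eta_{a(j)} .
\end{align*}
Both execution times are positive, because $2Q_{j-1}\le\gamma_j-\gamma_{a(j)}<3Q_{j-1}$ and $\delta_j\le r\le Q_{j-1}$. Their sum is $4Q_{j-1}$. By induction the first $2j$ tasks therefore leave the idle time $Q_j$ per $H_j$ time units, that is,
\begin{equation}\label{eq:perH}
M_{2j}(t+H_j)=M_{2j}(t)+Q_j\qquad(0\le j\le m).
\end{equation}

\begin{lem}\label{lem:V}
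For $0\le k\le j\le m$ we have $M_{2j}(\eta_k)=V_k-\gamma_k-2\gamma_j$.
\end{lem}
\begin{proof}
We use induction on $j$, starting from $M_0(0)=0$. Let $j\ge1$, and write $H=H_{j-1}$, $Q=Q_{j-1}$, $M=M_{2j-2}$ and $t=\eta_k$. Then
\[
-H_j<-J_{2j-1}<-J_{2j}\le-4H<t\le0 .
\]
On the interval $(t-H_j,t]$, the ceiling term of each new task $\tau_i$ is $0$ up to the time $-J_i$ and $1$ afterwards. To the left of this interval it is at most $0$. The maximum defining $M_{2j}(t)$ is attained inside the interval, as $f_{2j}$ grows by $Q_j>0$ per period. Therefore
\[
M_{2j}(t)=\max\bigl\{M(t)-4Q,\ \ M(\eta_{a(j)}-4H)-C_{2j-1},\ \ M(-7H)\bigr\}.
\]
We evaluate the three terms with the induction hypothesis and \eqref{eq:perH}, using $\eta_0=0$, $\eta_j=\eta_{j-1}-2H$ and $\gamma_j=\gamma_{j-1}+2Q$. After adding $\gamma_k+2\gamma_j$ they become
\[
V_{\min\{k,j-1\}},\qquad V_{a(j)}+\delta_j-(\gamma_j-\gamma_k),\qquad\gamma_k-3Q .
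\]
The first is non-negative and the third is negative. If $k=j$, the maximum is $V_j$ by \eqref{eq:V}. If $k<j$, the second term is at most $r-2Q<0$, and the maximum is $V_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
Given a task set, form the graph on $0,\dots,n$ with all edges $(j,k)$, $j<k$. Give $(j,k)$ the weight $\ell_{jk}(-J_k)$ if $k<n$, and $\ell_{jn}(D_n-J_n)$ if $k=n$. By \eqref{eq:unroll} and induction, a longest path from $0$ to $k<n$ has weight $b_k$, and a longest path from $0$ to $n$ has weight $M_p(D_n-J_n)$. With $K=C_n$ this reduces the deadline test to \textsc{Longest Path}. Testing all tasks in parallel puts schedulability in $\NC^2$.

For the converse, we add to the $2m$ tasks above a task $\tau_n$, $n=2m+1$, with
\[
T_n=H_{m+1},\qquad D_n=H_m+\eta_m,\qquad C_n=Q_m-3\gamma_m+K',\qquad J_n=0 .
\]
From $K'\le\gamma_m<3Q_{m-1}$ we get $0<C_n\le Q_m\le H_m-4H_{m-1}<D_n$. By Lemma~\ref{lem:V} and \eqref{eq:perH}, $M_p(D_n)=Q_m-3\gamma_m+V_m$. So $\tau_n$ passes its test if and only if $V_m\ge K'$.

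All other tasks pass theirs. Indeed,
\[
M_{2j-2}(7H_{j-1})=7Q_{j-1}-2\gamma_{j-1}\ge C_{2j-1}+C_{2j},
\]
and $\tau_{2j-1}$ contributes only one job up to the time $7H_{j-1}$, because $14H_{j-1}\le H_j$. For $i\in\{2j-1,2j\}$ this gives $R_i\le7H_{j-1}\le H_j-J_i$.

The total utilization is at most $(4m+1)/r\le\varepsilon$, and $J_i/T_i\le7/r\le\varepsilon$. All parameters are explicit sums of products, so the reduction needs only logarithmic space.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:path} show how precisely the response time can be found in parallel.

\begin{cor}
Let $L$ be the length of the input, and fix $k\ge1$ and $\delta>0$. For harmonic tasks with arbitrary jitters, $R_n$ can be computed in $\NC$ with relative error $2^{-(\log L)^k}$. Unless $\NC=\PP$, it cannot be computed in $\NC$ with relative error $2^{-L^\delta}$, even without jitter.
\end{cor}
\begin{proof}
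For $t\ge0$ we have $f_p(t)\ge t/T_p-2\sum_{i\le p}C_i$, so $R_n$ has $O(L)$ bits. The graph in the last proof decides $R_n\le t$ for any integer $t$. We test all relevant powers of two in parallel and then bisect $O((\log L)^k)$ times.

For the second claim, multiply all parameters of the task set of Theorem~\ref{thm:main} by $2^h$, where $h\ge(2+\log_2T_n)^{1/\delta}$ is polynomially bounded. This multiplies the response time by $2^h$ and ensures $L\ge h$. An approximation of the stated quality then determines the original $R_n\le T_n$ up to an error of $1/4$.
\end{proof}

\subsection{Inherited release jitter}
So far the jitters were given as numbers. Now let two processors each run a harmonic task set, with lowest-priority tasks $\tau$ and $\tau'$. Each completed job of $\tau$ releases a job of $\tau'$, and the pair has an end-to-end deadline $D$. In the holistic analysis of \cite{TC94}, $\tau'$ inherits the response time $R$ of $\tau$ as its jitter. If $R'$ is the response time of $\tau'$, its deadline test reads $R'\le D-R$.

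\begin{Thm}\label{thm:inherit}
Deciding $R'\le D-R$ is $\PP$-complete. For every fixed $\varepsilon>0$, it remains so if no other task has jitter, all periods are powers of two, the priorities are rate-monotonic, and each processor has utilization at most $\varepsilon$.
\end{Thm}
\begin{proof}
Both response times can be computed in polynomial time. For hardness, the first processor runs the task set $\Gamma(z)$ from the proof of Theorem~\ref{thm:main}. The second runs $\Gamma(z')$ with $z'_j=s-1+|I_j|$. We show that it computes the complement of every gate, so that the gate values cancel in $R+R'$ except in the last digit.

Let $e'_j,v'_j$ be the values of Lemma~\ref{lem:sim} for $z'$, and put $\mu_j=\sum_{k\in I_j}\beta_k$. If $v'_k=1-\beta_k$ for all $k>j$, then $e'_j=s-1+\mu_j$. For $j\ge2$ this gives $v'_j=1-\beta_j$, and the induction continues. Since $e_j=s-\mu_j$ for $j\ge2$,
\[
e_j+v_j+e'_j+v'_j=2s\qquad(j\ge2).
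\]
For $j=1$ we have $e_1+v_1=s-1-\beta_2$ and $e'_1+v'_1=s-1+2\beta_2$. By \eqref{eq:sim},
\[
R+R'=D+1-\beta_2\qquad\text{for}\qquad D=4r^p+1-2s\sum_{j=1}^mr^{2j-2}.
\]
This deadline satisfies $R'\le D\le T_n$, and the test succeeds if and only if $\beta_2=1$.
\end{proof}

\section{The number of ceilings}\label{sec:count}
We return to jitter-free systems and to the unit-cost measure of \cite{NGJ}.

An \emph{arithmetic program} is a finite tree of instructions on rational registers. An instruction loads a rational constant, performs one of $+,-,\times,/$, takes a ceiling, or branches on $v=0$ or on $v>0$ for a register $v$. The \emph{cost} of a run is the number of ceilings and of tests $v>0$. All other instructions are free. A floor, a remainder or the maximum of two numbers has cost one. Any algorithm that uses these operations, and whose number of steps is bounded in terms of $n$, unrolls into an arithmetic program for each $n$.

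\begin{Thm}\label{thm:count}
Consider sets of $n\ge2$ jitter-free harmonic tasks, given in rate-monotonic priority order. Every arithmetic program that computes $R_n$ for all such sets has a run of cost at least $n-1$. Every arithmetic program that computes $R_1,\dots,R_n$ has a run of cost at least $n(n-1)/2$. Both bounds are attained.
\end{Thm}

The size of the hard instances must depend on the program, since on any finite set of inputs an interpolating polynomial gives the answer at no cost.

We first show that on suitable inputs a ceiling reveals no more than a sign. A statement about positive integers $\xi_1,\dots,\xi_l$ holds \emph{generically} if there is an integer $N_1\ge1$ such that for every positive multiple $\xi_1$ of $N_1$ there is an integer $N_2\ge1$ such that for every positive multiple $\xi_2$ of $N_2$, and so on, the statement is true. Finitely many generic statements hold generically together, as one can multiply the numbers $N_i$. For $\sigma\in\{-1,1\}^l$ we write $\sigma\xi=(\sigma_1\xi_1,\dots,\sigma_l\xi_l)$. A \emph{parity} is a function $\sigma\mapsto\pm\prod_{i\in I}\sigma_i$ with $I\subseteq\{1,\dots,l\}$.

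\begin{lem}\label{lem:generic}
Let $g\in\mathbb Q(X_1,\dots,X_l)$.
\begin{enumerate}
\item[(a)] If $g\ne0$, there is a parity $\chi_g$ such that generically, for all $\sigma$, the value $g(\sigma\xi)$ is defined and has the sign $\chi_g(\sigma)$.
\item[(b)] There is a rational function $g^*$ such that generically, for all $\sigma$, the value $g^*(\sigma\xi)$ is an integer and $|g(\sigma\xi)-g^*(\sigma\xi)|<1$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $l$. Both claims are clear for $l=0$.

(a) It suffices to treat a polynomial. Let $aX_l^e$ be its leading term in $X_l$. For generic $\xi_1,\dots,\xi_{l-1}$ and large $\xi_l$, its sign is $\chi_a(\sigma)\sigma_l^e$.

(b) Polynomial division over $\mathbb Q(X_1,\dots,X_{l-1})$ gives
\[
g=q_0+\sum_{e\ge1}q_eX_l^e+\frac AB,\qquad\deg_{X_l}A<\deg_{X_l}B .
\]
Put $g^*=q_0^*+\sum_{e\ge1}q_eX_l^e$, and fix generic $\xi_1,\dots,\xi_{l-1}$. For each of the finitely many sign patterns, all coefficients are then defined, the leading coefficient of $B$ is not zero, and $q_0^*$ is an integer with $|q_0-q_0^*|<1$. Let $N_l$ be a common denominator of all values of the $q_e$. Choose it so large that, for every sign pattern, $|A/B|<1-|q_0-q_0^*|$ whenever $|X_l|\ge N_l$.
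\end{proof}

\begin{lem}\label{lem:signs}
Let the inputs of an arithmetic program be the values of fixed polynomials in $x_1,\dots,x_m,s$. Suppose that, for all integers with $3\le|x_i|<s$ for every $i$, the program accepts if and only if all $x_i$ are positive. Then one of these runs has cost at least $m$.
\end{lem}
\begin{proof}
Use Lemma~\ref{lem:generic} with $l=m+1$ and $s$ as the last variable. Let $\mathbf1=(1,\dots,1)$. We run the program symbolically, with rational functions in the registers.
\begin{itemize}
\item A test $g=0$ succeeds if $g$ is the zero function.
\item A test $g>0$ succeeds if $g\ne0$ and $\chi_g(\mathbf1)=1$.
\item The ceiling of $g$ is $g^*+1$ if $g\ne g^*$ and $\chi_{g-g^*}(\mathbf1)=1$. Otherwise it is $g^*$.
\end{itemize}
The run ends at a leaf or at a division by the zero function. It involves finitely many functions. We can thus choose $\xi$ such that the conclusions of Lemma~\ref{lem:generic} hold for all of them, including the differences $g-g^*$, and such that $3\le\xi_i<\xi_{m+1}$ for $i\le m$.

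Let $\sigma$ be any sign vector on which the parities consulted in the symbolic run take the same values as on $\mathbf1$. By induction on the steps, the actual run at $\sigma\xi$ follows the symbolic run, and its registers hold the values of the symbolic registers. For $\sigma=\mathbf1$ this shows that the symbolic run ends at an accepting leaf.

Suppose the run has cost less than $m$. Then it consults fewer than $m$ parities. With $\sigma_{m+1}=1$, they impose fewer than $m$ homogeneous linear equations over $\mathbb F_2$ on the other $m$ signs. These equations have a solution $\sigma\ne\mathbf1$. The program accepts at $\sigma\xi$ although some $x_i$ is negative, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
The algorithm of \cite{NGJ}, like Lemma~\ref{lem:greedy}, computes $R_i$ at cost $i-1$. This gives the upper bounds.

For the lower bounds take variables $x_{ij}$ with $2\le i\le n$ and $0\le j\le i-2$. There are $n(n-1)/2$ of them. Let $3\le|x_{ij}|<s$, and put $r=2s$ and $d_{ij}=s-x_{ij}$, so that $0<d_{ij}<r$. For $i=1,\dots,n$ define
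\[
y_i=\sum_{j=0}^{i-2}d_{ij}S_j,\qquad C_i=sS_{i-1}-y_i,\qquad T_i=D_i=r^i .
\]
By \eqref{eq:S}, $S_i=sS_{i-1}+y_i\ge sS_{i-1}$. It follows that
\[
y_i<\frac{2s-1}{s-1}\,S_{i-1}\le3S_{i-1}.
\]
Hence $C_i>0$ and $S_i<(s+3)S_{i-1}$. The total utilization is below $1$ because $S_n>0$. All task parameters are polynomials in $s$ and the $x_{ij}$, and so are the numbers
\[
E_i=sr^{i-1}-\sum_{j=0}^{i-2}d_{ij}r^j .
\]

By Lemma~\ref{lem:greedy}, $sr^{i-1}-R_i$ is obtained by evaluating the greedy digits of $y_i$ at the powers of $r$. These digits are smaller than $s+3\le r$. Representations in base $r$ are unique, so $R_i=E_i$ if and only if the greedy digits of $y_i$ are $0,d_{i,i-2},\dots,d_{i0}$. There are two cases.
\begin{enumerate}
\item If $x_{ij}>0$ for all $j$, then for every $k\le i-2$
\[
\sum_{j\le k}d_{ij}S_j\le\sum_{j\le k}(s-1)S_j\le\sum_{j\le k}(S_{j+1}-S_j)<S_{k+1}.
\]
So the $d_{ij}$ are the greedy digits, and $R_i=E_i$.
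\item If $x_{ij}<0$ for some $j$, then $d_{ij}\ge s+3$ is not a greedy digit, and $R_i\ne E_i$.
\end{enumerate}

Take a program that computes $R_1,\dots,R_n$. Give it the $E_i$ as additional inputs and append the free tests $R_i-E_i=0$. It now decides whether all $x_{ij}$ are positive, and Lemma~\ref{lem:signs} yields a run of cost at least $n(n-1)/2$. For a program that computes only $R_n$, fix $x_{ij}=3$ for $i<n$ and apply the lemma to the $n-1$ variables $x_{nj}$.
\end{proof}

\section{Conclusions}
For harmonic tasks, computing a response time and comparing it with a deadline are usually treated as one problem. We have shown that the first is $\PP$-complete and the second is in $\NC^2$. The comparison divides only by periods, which form a chain, whereas the computation in effect divides by idle times, which can encode any circuit. The jitter constraints of \cite{NGJ} lower the complexity of the test from that of a longest path problem to constant depth. In the arithmetic model, their iteration uses the least possible number of ceilings and order comparisons for jitter-free rate-monotonic systems, both for one task and for the whole task set.

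Our parallel tests assume constrained deadlines and fixed priorities. We leave open whether harmonic tasks with arbitrary deadlines, or under EDF scheduling, admit such tests.

\end{document}
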